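# Exact Phase Unmixing: Which Mixing Matrices Make Lifting Succeed Almost Surely?

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhUnLift is a semidefinite relaxation that estimates the phases of $K$ sources from $M$ linear mixtures, given the mixing matrix and the source magnitudes. For $K>M$, we determine all full-rank matrices for which it is exact with probability one, when the phases are independent and uniform and there is no noise. The criterion does not depend on the (positive) magnitudes. It also gives stability to noise for almost every source vector, with a constant depending on the matrix and on that vector. Such a matrix exists with any $\kappa\le M$ of its columns independent if and only if $6K\le 9M+2-\kappa$. Hence the limit is $3M/2$ sources in general, and $(4M+1)/3$ when any $M$ columns are independent. Up to rescaling the sources and recombining the sensors, only uniform linear arrays meet the second limit with equality. Generic complex matrices stop at about $M+\sqrt M$ sources.

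**Index terms:** Informed Source Separation, Phase Unmixing, Semidefinite Programming, Array Design

## 1. Introduction

Suppose that an array of $M$ sensors observes $K>M$ complex sources:
$$y=As+n. \tag{1}$$
Here $A\in\mathbb C^{M\times K}$ has rank $M$ and $n$ is noise. In the *phase unmixing* problem of Deleforge and Traonmilin [1], the matrix $A$ and the positive magnitudes $b=|s|$ are known, and the phases of $s$ are sought. Their semidefinite relaxation, PhUnLift, comes with a stability theorem for $K\le M$. Followed by a local refinement, it also recovered the sources in all trials for several under-determined sizes. They left the theory for $K>M$ open.

No method can recover every $s$ in that regime, because any short vector of $\ker A$ is a difference of two vectors with magnitudes $b$. Recovering *almost* every $s$ is possible in principle whenever $K\le 2M-1$ and $A$ has *full spark*, meaning that any $M$ columns are independent. Indeed, a second solution differs from $s$ by a kernel vector with some support $S$. These vectors have $2(|S|-M)<|S|$ real parameters, and each fixes the phases on $S$ up to finitely many choices.

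In informed source separation and in array design, one has some control over $A$. We therefore ask which matrices make PhUnLift exact for almost all phases, and which of them carry the most sources. We answer the first question by a rank condition. It shows that whenever PhUnLift is almost surely exact, a sequence of linear systems also recovers the sources almost surely. We answer the second by an exact trade-off between the number of sources and the independence of the columns. The classical uniform linear array turns out to be optimal among full-spark matrices. Since probability one is a stricter demand than high probability, we also bound the success probability of every matrix beyond the limit $3M/2$.

**Related work.** Guarantees for lifting in phase retrieval typically concern random [2] or specially constructed [3] measurements. For fixed noiseless $y$, phase unmixing is an affine phase retrieval problem with $K-M$ unknowns. Gao, Sun, Wang and Xu [4] showed that injectivity on the whole affine space requires three measurements per unknown, and that three suffice. This is the same count as $K\le3M/2$, and we borrow their triples in one construction. Their lower bound does not apply here: as seen above, uniqueness almost everywhere persists up to $K=2M-1$ (see [5] for that notion in phase retrieval). A partial Fourier matrix $A$ gives the inpainting problem of [6].

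Treating quadratic terms as new unknowns is a classical device [7, 8], and our iteration of it is a form of facial reduction [9]. Lemma 1 is close in spirit to the characterization of generic universal rigidity in [10]. Our uniqueness statement for uniform linear arrays is a Hermitian analogue of the characterization of Reed–Solomon codes by Mirandola and Zémor [11]. The trade-off uses a dimension formula of Draisma, Eggleston, Pendavingh, Rau and Yuen [12].

## 2. Liftable Matrices

Throughout, $d=K-M\ge1$ and $[K]=\{1,\dots,K\}$. Products and moduli of vectors are entrywise. "Almost every" refers to the uniform measure on $\mathbb T_b=\{s:|s|=b\}$.

**The relaxation.** With $C=[A,-y]^H[A,-y]$, PhUnLift [1] is the program
$$\min_X\ \operatorname{tr}(CX)\quad\text{s.t.}\quad \operatorname{diag}X=(b^2,1),\quad X\succeq0. \tag{2}$$
Given a minimizer $\widehat X$, the estimate $\hat s$ is a point of $\mathbb T_b$ nearest to $\widehat X_{1:K,K+1}$. We call PhUnLift *exact* at $s$ if, for $n=0$, the only minimizer is $\binom s1\binom s1^H$. We call it *stable* at $s$ if there is a constant $c(A,s)$ such that $\|\hat s-s\|\le c(A,s)\|n\|$ for every $n$ and every minimizer.

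**Counting unknowns.** For $S\subseteq[K]$, let
$$N_S=\{x\in\ker A:\operatorname{supp}x\subseteq S\},\qquad Q_S=\operatorname{span}_{\mathbb R}\{|x|^2:x\in N_S\}.$$
Equivalently, $Q_S$ consists of the diagonals of the Hermitian matrices with range in $N_S$. Composing this diagonal map with its adjoint shows that $Q_S$ is the range of the matrix $(|P_{jk}|^2)$, where $P$ is the orthogonal projector onto $N_S$.

For $J\subseteq S$, restrict both spaces to the coordinates in $J$ and put
$$r_S(J)=\dim_{\mathbb C}N_S|_J,\qquad q_S(J)=\dim_{\mathbb R}Q_S|_J .$$
Suppose we know a vector $z$ with $s=z+x$ and $x\in N_S$. The magnitude constraints read $2\operatorname{Re}(\bar zx)+|x|^2=b^2-|z|^2$. They become linear if $|x|^2$ is regarded as a free element of $Q_S$. The equations indexed by $J$ are then at least as numerous as their real unknowns when
$$2r_S(J)+q_S(J)\le|J|. \tag{3}$$

**Peeling.** Once some sources have been found, $S$ shrinks, and so does $Q_S$. This suggests the following method for noiseless data. It costs $O(K^4)$ arithmetic operations.

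> **Algorithm 1** (Peeling). **Input:** $y$, $A$, $b$.
> 1. Set $S:=[K]$ and $z:=A^\dagger y$.
> 2. Compute the real affine space $\mathcal X:=\{x\in N_S:\ b^2-|z|^2-2\operatorname{Re}(\bar zx)\in Q_S\}$.
> 3. Add any element of $\mathcal X$ to $z$. Set $S:=\{k: x_k\text{ is not constant on }\mathcal X\}$.
> 4. If $S=\emptyset$, return $z$. If $S$ did not change, report failure. Otherwise go to 2.

Our first result is the characterization. All proofs are in the supplementary material below.

**Theorem 1.** *Let $A\in\mathbb C^{M\times K}$ have rank $M<K$. The following are equivalent.*

1. *For some positive $b$, PhUnLift is exact at almost every $s\in\mathbb T_b$.*
2. *For every positive $b$, PhUnLift is exact and stable at almost every $s\in\mathbb T_b$.*
3. *Every nonempty $S\subseteq[K]$ has a nonempty subset $J$ satisfying (3).*
4. *For every positive $b$, Algorithm 1 returns $s$ from $y=As$ for almost every $s\in\mathbb T_b$.*

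*If these conditions do not hold, then for every positive $b$, Algorithm 1 fails at almost every $s$.*

We call such a matrix *liftable*. Statement 2 is an under-determined counterpart of the stability theorem of [1], and no such guarantee holds for any other matrix. By the last assertion, one run of Algorithm 1 on random phases, in exact arithmetic, decides liftability with probability one.

## 3. Arrays and Limits

**Full-spark arrays.** For these matrices the criterion reduces to a single rank. The standard example is the *uniform linear array* (ULA), whose matrix is $(z_k^m)_{0\le m<M,\,k\in[K]}$, with distinct $z_k$ of modulus one.

**Theorem 2.** *Let $A$ have full spark, $K>M$, and $P=I-A^\dagger A$. Then $A$ is liftable if and only if*
$$\operatorname{rank}\,(|P_{jk}|^2)_{j,k}\le 2M-K. \tag{4}$$
*In particular, with $d=K-M$:*

- *for almost every complex $A$, liftability is equivalent to $d(d+1)\le M$;*
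- *for almost every real $A$, it is equivalent to $d(d+3)\le2M$;*
- *for every ULA, it is equivalent to $3d\le M+1$.*

This applies to the Gaussian simulations of [1]. For $M\le10$, the under-determined sizes at which the relaxation itself is exact with probability one are $K=M+1$ with $M\ge2$, and $K=M+2$ with $M\ge6$.

**Optimal arrays.** The next theorem gives the best that any design can do.

**Theorem 3.** *Let $K>M\ge1$ and $0\le\kappa\le M$ be integers.*

(a) *There is a liftable $M\times K$ matrix in which any $\kappa$ columns are independent if and only if*
$$6K\le9M+2-\kappa. \tag{5}$$

(b) *If $3K=4M+1$, the liftable full-spark matrices are exactly the products $GUD$, where $U$ is a ULA, $G$ is invertible, and $D$ is invertible and diagonal.*

For $\kappa\le2$, condition (5) reads $K\le3M/2$. For $\kappa=M$ it reads $K\le(4M+1)/3$. Table 1 compares the limits.

| $M$ | 2 | 4 | 5 | 8 | 11 | 20 |
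|---|---|---|---|---|---|---|
| Generic complex matrix | 3 | 5 | 6 | 10 | 13 | 24 |
| Generic real matrix | 3 | 5 | 7 | 10 | 14 | 25 |
| ULA (best with full spark) | 3 | 5 | 7 | 11 | 15 | 27 |
| Best matrix | 3 | 6 | 7 | 12 | 16 | 30 |
| $2M-1$, for comparison | 3 | 7 | 9 | 15 | 21 | 39 |

*Table 1: Largest $K$ for which PhUnLift is exact with probability one.*

**Beyond the limit.** One might hope to approach probability one at a forbidden size, for instance by tailoring $A$ to $b$. This is impossible.

**Theorem 4.** *Let $K>3M/2$, let $A$ have rank $M$, and let $s$ be uniform on $\mathbb T_b$ for any positive $b$.*

(a) *PhUnLift fails to be exact with probability at least $2^{1-K}$.*

(b) *If also $K<2M$, it is exact with probability at most $K^{c_1(2M-K)}e^{-c_2K}$, where $c_1,c_2>0$ are absolute constants.*

Thus, for large $M$, even a success rate of one half requires $K\le2M-cM/\log M$ for an absolute $c>0$, whatever the matrix.

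## 4. Conclusion

The under-determined matrices for which PhUnLift is almost surely exact are described by a rank condition that is independent of the magnitudes. They carry at most $3M/2$ sources, and uniform linear arrays are optimal among those with full spark. Two quantitative questions remain. Our stability constant is not explicit. We also do not claim that Theorem 4 is sharp, and we leave open the best ratio $K/M$ over all matrices when the failure probability need only tend to zero.

## Supplementary Material: Proofs

We use standard facts on semialgebraic sets [13]. Dimension is preserved by semialgebraic maps with finite fibres, and $\dim(\overline{\mathcal F}\setminus\mathcal F)<\dim\mathcal F$ for nonempty $\mathcal F$. Write $N=\ker A$.

### A. Proof of Theorem 1

Let $\mathcal B$ be the set of $s\in\mathbb T_b$ for which some pair $(x,W)$ satisfies
$$x\in N\setminus\{0\},\qquad W\succeq0,\qquad AW=0,\qquad\operatorname{diag}W=\operatorname{Re}(\bar sx). \tag{6}$$

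**Lemma 1.** *PhUnLift is exact and stable at every $s\notin\mathcal B$. It fails to be exact at almost every $s\in\mathcal B$.*

*Proof.* Every Hermitian $X$ with last diagonal entry $1$ can be written uniquely as
$$X=\begin{pmatrix}ss^H-\tfrac12(sx^H+xs^H)+W& s-x/2\\ (s-x/2)^H&1\end{pmatrix}.$$
It is feasible for (2) if and only if $W\succeq xx^H/4$ and $\operatorname{diag}W=\operatorname{Re}(\bar sx)$. Its cost is
$$\operatorname{tr}(AWA^H)+\operatorname{Re}(n^HAx)+\|n\|^2.$$

Let $s\notin\mathcal B$. On the closed cone $\{(x,W):W\succeq0,\ \operatorname{diag}W=\operatorname{Re}(\bar sx)\}$, the function $\|Ax\|+\operatorname{tr}(AWA^H)$ vanishes only at the origin. By homogeneity and compactness, there is $c_0$ such that on this cone
$$\|x\|+\|W\|\le c_0\big(\|Ax\|+\operatorname{tr}(AWA^H)\big).$$
A minimizer costs at most $\|n\|^2$, so
$$\tfrac14\|Ax\|^2\le\operatorname{tr}(AWA^H)\le\|n\|\,\|Ax\|.$$
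Hence $\|x\|+\|W\|\le4c_0(\|n\|+\|n\|^2)$, which gives exactness. Stability follows because $\|\hat s-s\|\le\min(\|x\|,2\|b\|)$.

Now let $s\in\mathcal B$, with $(x,W)$ as in (6), and put $W'=(1-\eta)W+\eta^2xx^H$. Since $W_{kk}\le b_k|x_k|$, we have $0\le W'_{kk}\le b_k|x_k|$ for small $\eta>0$. So there are $s'\in\mathbb T_b$, tending to $s$ as $\eta\to0$, with $\operatorname{Re}(\bar s'x)=\operatorname{diag}W'$. At $s'$, the pair $4\eta^2(x,W')$ is feasible and has zero noiseless cost. Thus $\mathcal B$ lies in the closure of the set $\mathcal F$ where exactness fails. As $\mathcal F$ is semialgebraic, $\mathcal B\setminus\mathcal F$ has measure zero. ∎

Define $Y_S(s)=\{x\in N_S:\operatorname{Re}(\bar sx)\in Q_S\}$.

**Lemma 2.** *Fix $b$ and a nonempty set $S$.*

(a) *If $J$ is minimal among the nonempty subsets of $S$ satisfying (3), then for almost every $s$, all vectors of $Y_S(s)$ vanish on $J$.*

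(b) *If no nonempty subset of $S$ satisfies (3), then for almost every $s$, some vector of $Y_S(s)$ has support $S$. Moreover, $\mathcal B$ has positive measure.*

*Proof.* On the real space $E=N_S\times Q_S$, consider the linear forms
$$\phi_k(x,p)=\operatorname{Re}(\bar s_kx_k)-p_k,\qquad k\in S.$$
Their common kernel projects onto $Y_S(s)$. As $s_k$ runs over its circle, $\phi_k$ spans $U_k=\operatorname{span}(\operatorname{Re}x_k,\operatorname{Im}x_k,p_k)$. Also
$$\rho(J):=\dim\sum_{k\in J}U_k=2r_S(J)+q_S(J).$$
Rado's theorem [14] states that one can choose independent vectors, one from each of finitely many given sets, if any $j$ of the sets together span at least $j$ dimensions. Minors are analytic in the phases, so independence for one $s$ implies independence for almost every $s$.

(a) If $|J|=1$, then $\rho(J)$ is $0$ or $3$, hence $0$, and the claim is trivial. Otherwise minimality gives $\rho(J')>|J'|$ for all nonempty $J'\subsetneq J$, and therefore $\rho(J)=|J|$. By Rado's theorem, $(\phi_k)_{k\in J}$ is a basis of $\sum_{k\in J}U_k$ for almost every $s$. The vanishing of these forms then forces $x|_J=0$.

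(b) Now $\rho(J)\ge|J|+1$ for all nonempty $J$. For $j\in S$, apply Rado's theorem with $U_j$ as one additional set. For almost every $s$, the $\phi_k$ are independent and their span does not contain $U_j$. So their common kernel contains a pair with $(x_j,p_j)\ne0$, which forces $x_j\ne0$. A generic combination of these pairs has $\operatorname{supp}x=S$.

It remains to obtain positive semidefiniteness. Let
$$\Omega=\{(x,p)\in E:|p_k|<b_k|x_k|\text{ for all }k\in S\}.$$
This set is open. It is connected, since shrinking $p$ deforms it onto a complement of finitely many complex hyperplanes in $N_S$. For $(x,p)\in\Omega$, the solutions $s|_S$ of the equations $\phi_k=0$ are given by the real-analytic maps
$$\Psi_\sigma(x,p)_k=\frac{p_k+i\sigma_k\sqrt{b_k^2|x_k|^2-p_k^2}}{\bar x_k},\qquad\sigma\in\{\pm1\}^S,$$
which take values in the torus indexed by $S$.

Consider the triples $(s|_S,x,p)$ for which the $\phi_k$ are independent, $(x,p)$ lies in their kernel, and $\operatorname{supp}x=S$. They form a nonempty open subset of a vector bundle over an open part of the torus. This bundle has total dimension $\dim E$. The projection of these triples to $(x,p)$ has finite fibres. So those lying over the proper algebraic subset $\prod_{k\in S}(b_k^2|x_k|^2-p_k^2)=0$ of $E$ form a set of smaller dimension. The others lie over $\Omega$ and project onto a nonempty open subset of the torus.

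By Sard's theorem, some $\Psi_\sigma$ is therefore a submersion at some point. By analyticity and connectedness, it is a submersion on a dense subset of $\Omega$. The pairs $(x,\operatorname{diag}W)\in\Omega$, with $W\succeq0$ of range exactly $N_S$, form an open set, which is nonempty because $W$ can be small. Its image under $\Psi_\sigma$ thus has positive measure. Every point of this image, completed by arbitrary phases outside $S$, belongs to $\mathcal B$. ∎

*Proof of Theorem 1.* We first show that Algorithm 1 maintains $x^0:=s-z\in N_S$. Given this property, $x^0\in\mathcal X$. By polarization, $\operatorname{Re}(\overline{x^0}x)\in Q_S$ for all $x\in N_S$, so $\mathcal X=x^0+Y_S(s)$. The new $S$ is thus the support of $Y_S(s)$, and the new $s-z$ lies in $Y_S(s)$. This preserves the property.

(3 ⇒ 4) By Lemma 2(a), applied to the finitely many sets $S$, for almost every $s$ the set $S$ shrinks until it is empty. Then $z=s$.

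(4 ⇒ 2) Suppose that $(x,W)$ satisfies (6) and $\operatorname{supp}x\subseteq S$. The diagonal of $W$ vanishes outside $S$, so the range of $W$ lies in $N_S$. Hence $x\in Y_S(s)$. By induction, $S$ always contains $\operatorname{supp}x$, and the algorithm fails. So success implies $s\notin\mathcal B$, and Lemma 1 applies.

(2 ⇒ 1) is trivial, and (1 ⇒ 3) follows from Lemmas 2(b) and 1.

Finally, suppose that statement 3 fails for a set $S^*$. We have $Y_{S^*}(s)\subseteq Y_S(s)$ whenever $S^*\subseteq S$. By Lemma 2(b), for almost every $s$ the set $S$ always contains $S^*$. ∎

### B. Proof of Theorem 2

Under full spark, a nonzero vector of $N$ has at most $d-1$ zeros. So $r_{[K]}(J)=\min(|J|,d)$, and any nonempty $J$ satisfying (3) for $S=[K]$ has $r_{[K]}(J)=d$. Let $q=\dim Q_{[K]}$, which is the rank in (4), and note that $2M-K=K-2d$.

If $A$ is liftable, such a $J$ exists, and
$$q\le q_{[K]}(J)+K-|J|\le K-2d.$$
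Conversely, (4) says that $J=[K]$ satisfies (3). Applying Lemma 2(a) to a minimal $J$ gives $Y_{[K]}(s)=0$ for almost every $s$. Algorithm 1 then succeeds in one round.

Let $v_k^H$ be the rows of a basis matrix of $N$. Then $q=\dim\operatorname{span}_{\mathbb R}\{v_kv_k^H\}$. This is $\min(d^2,K)$ for a generic complex kernel, and $\min(d(d+1)/2,K)$ for a generic real one. Generic matrices have full spark.

For a ULA, put $w_k=\prod_{l\ne k}(z_k-z_l)^{-1}$. By Lagrange interpolation, $\sum_kw_kf(z_k)=0$ for polynomials $f$ of degree at most $K-2$. Hence
$$N=\{w\,f(z):\deg f<d\}. \tag{7}$$
On the unit circle, the functions $|f|^2$ span the real trigonometric polynomials of degree less than $d$. So $q=\min(2d-1,K)$. Substituting the three values of $q$ in (4) finishes the proof. ∎

### C. Proof of Theorem 3

Put $e=3M-2K=K-3d$, so that (5) reads $\kappa\le3e+2$. Condition (3), and hence liftability, is unchanged when $A$ is replaced by $GAD$.

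**Necessity in (a).** Let $A$ be liftable. We find a nonzero vector of $N$ with at most $3e+3$ nonzero entries.

Choose $S$ minimal among the sets with $\delta:=\dim N_S\ge1$ and $|S|-3\delta\le e$. The set $[K]$ is one such set. By minimality, $N_S$ has support $S$. Let $J\subseteq S$ be nonempty and satisfy (3).

We use [12, Theorem 1.3.1]. Let $V$ be a complex subspace that lies in no coordinate hyperplane. Then $\{\log|x|:x\in V\text{ without zero entries}\}$ has dimension $\min\sum_i(2\dim V|_{J_i}-1)$, where the minimum is over partitions $\{J_i\}$ of the coordinates.

For $V=N_S|_J$, this set is diffeomorphic to a subset of $Q_S|_J$. So $J$ has a partition whose ranks $r_i=r_S(J_i)\ge1$ satisfy
$$r_S(J)\le\sum_ir_i\le\sum_i(2r_i-1)\le q_S(J)\le|J|-2r_S(J). \tag{8}$$
In particular $|J|\ge3r_S(J)$. Since $\dim N_{S\setminus J}=\delta-r_S(J)$, minimality of $S$ forces $r_S(J)=\delta$.

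Put $e'=|J|-3\delta$. Then $0\le e'\le e$ and $|S\setminus J|\le e-e'$. Write $\sum_i r_i=\delta+u$ and $\max_i r_i=1+v$, with $u,v\ge0$. As $\sum_i(2r_i-1)\ge\delta+u+v$, inequality (8) gives $u+v\le e'$.

Order the parts by decreasing $(|J_i|-r_i)/r_i$. The mean of these ratios, weighted by $r_i$, is
$$\frac{2\delta+e'-u}{\delta+u}\ge\frac{2\delta}{\delta+u}.$$
Take the longest initial segment whose ranks have sum $R\le\delta-1$. It omits at least one part, so $R\ge\delta-1-v$. Over this segment,
$$\sum_i(|J_i|-r_i)\ge\frac{2R\delta}{\delta+u}\ge2R-2u\ge2(\delta-1-e').$$
Require $x\in N_S$ to vanish on these parts and on $\delta-1-R$ coordinates of the next part, which has at least $\delta-R$ elements. These are at most $\delta-1$ independent conditions, so a nonzero $x$ exists. It has at least $3(\delta-1)-2e'$ zeros in $J$. Its number of nonzero entries is therefore at most $(3e'+3)+(e-e')\le3e+3$.

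**Sufficiency in (a).** Condition (5) implies $e\ge0$. If $e\ge d-1$, a ULA is liftable by Theorem 2 and has full spark.

Otherwise put $t=d-e-1$, so that $K=3t+(4e+3)$. Take $z\in\mathbb C^{4e+3}$ with distinct entries of modulus one, and a generic $B\in\mathbb C^{(4e+3)\times t}$. Let $A$ have the $d$-dimensional kernel
$$\{(h_1,h_1,h_1,\dots,h_t,h_t,h_t,\ Bh+f(z)):\ h\in\mathbb C^t,\ \deg f\le e\}.$$
We check statement 3 of Theorem 1. If $S$ meets one of the $t$ triples, let $J$ be their intersection. Either $|J|=3$ and $r_S(J),q_S(J)\le1$, or both ranks vanish. In both cases (3) holds. Otherwise $S$ lies in the last block. By (7), the kernel vectors supported there form, up to scaling, the kernel of a $(3e+2)\times(4e+3)$ ULA, which is liftable. So $A$ is liftable.

Consider a nonzero kernel vector in which exactly $j$ entries of $h$ are nonzero. As $B$ is generic, its last block has at most $j+e$ zeros. It thus has at least $3j+(4e+3)-(j+e)\ge3e+3$ nonzero entries. Hence any $3e+2$ columns of $A$ are independent.

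**Proof of (b).** The matrices $GUD$ have full spark and are liftable by Theorem 2. Conversely, let $A$ be liftable with full spark and $K=4d-1$. It suffices to show that $N$ has the form (7), with distinct $z_k$ of modulus one and arbitrary nonzero weights $w_k$. This is clear for $d=1$, so let $d\ge2$.

By (4), the space $Q^{\mathbb C}=\operatorname{span}_{\mathbb C}\{x\bar x':x,x'\in N\}$ has dimension at most $2d-1$. Any $d-1$ coordinates are the exact zero set of a vector of $N$. Taking products, any $2d-2$ coordinates are the exact zero set of a vector of $Q^{\mathbb C}$. So the restriction of $Q^{\mathbb C}$ to any $2d-1$ coordinates is onto, and hence bijective.

For $|I|=d-2$, the vectors of $N$ vanishing on $I$ form a plane $N^I$. A basis $f,g$ of it gives distinct points $[f_k:g_k]$, $k\notin I$, of the complex projective line. Let $\chi(I,F)$ be the cross-ratio of the points indexed by an ordered quadruple $F$ outside $I$.

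Let $I,I',F,\{a\}$ be disjoint, with $|I'|=d-2$. Take $x,x'\in N$ with zero sets $I\cup\{a\}$ and $I'\cup\{a\}$. The vectors of $Q^{\mathbb C}$ vanishing on $I\cup I'\cup\{a\}$ form a plane, which must equal both $\bar x'N^I$ and $x\overline{N^{I'}}$. Restricting to $F$ gives
$$\chi(I,F)=\overline{\chi(I',F)}.$$
We have $K\ge\max(3d-2,2d+1)$. So any two choices of $I$ admit a common $I'$, each with a suitable $a$. Hence $\chi(I,F)$ is independent of $I$, and it is real.

Cross-ratios with the indices $1,2,3$ now assign distinct points of the real projective line to all the indices. A Cayley transform sends them to distinct $z_k$ of modulus one. For each $I$ avoiding $1,2,3$, we obtain
$$N^I=\{g^I(\alpha+\beta z):\alpha,\beta\in\mathbb C\}$$
for some vector $g^I$ with zero set $I$.

Fix a set $L$ of $d$ indices avoiding $1,2,3$. For $i\in L$, let $x^i\in N$ have zero set $L\setminus\{i\}$. These vectors form a basis of $N$. Taking $I=L\setminus\{i,j\}$ shows that $x^i(z-z_i)$ and $x^j(z-z_j)$ are proportional. After rescaling the $x^i$, it follows that for $k\notin L$,
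$$x^i_k=w_k\prod_{j\in L\setminus\{i\}}(z_k-z_j),$$
with $w_k\ne0$ independent of $i$. Define $w_i$ so that this also holds for $k=i$. For the other $k\in L$, both sides vanish. The products form a basis of the polynomials of degree less than $d$, which proves (7). ∎

### D. Proof of Theorem 4

By Lemma 1, we must estimate the measure of $\mathcal B$. The uniform measure is invariant under sign changes. So it suffices to fix $s$ and estimate the fraction of $\epsilon\in\{\pm1\}^K$ with $\epsilon s\in\mathcal B$.

Let $\Phi(x)=\operatorname{Re}(\bar sx)$ for $x\in N$. If $\Phi$ is not injective, then (6) holds with $W=0$ for every $\epsilon s$, and we are done. Otherwise $\mathcal L=(\operatorname{im}\Phi)^\perp$ has dimension $m=2M-K\le d-1$. Below, $\operatorname{sign}0=1$.

(a) For each set $I$ of $d-1$ coordinates, choose a nonzero $x^I\in N$ vanishing on $I$. For $\theta$ in the unit sphere of $\mathbb R^d$, put
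$$\pi_k(\theta)=\sum_{j=0}^{d-1}\theta_jk^j,\qquad W(\theta)=\sum_I\Big(\prod_{k\notin I}|\pi_k(\theta)|\Big)x^I(x^I)^H .$$
At most $d-1$ of the $\pi_k(\theta)$ vanish, so $W(\theta)\ne0$. Also $W_{kk}(\theta)=0$ whenever $\pi_k(\theta)=0$. Hence $u(\theta)=\operatorname{sign}(\pi(\theta))\operatorname{diag}W(\theta)$ is continuous and odd.

By the Borsuk–Ulam theorem, the projection of $u(\theta)$ onto $\mathcal L$ vanishes for some $\theta$. Then $u(\theta)=\Phi(x)$ with $x\ne0$. For $\epsilon=\operatorname{sign}\pi(\theta)$, both $\epsilon s$ and $-\epsilon s$ belong to $\mathcal B$. This is a fraction $2^{1-K}$ of the sign vectors.

(b) Suppose $\epsilon s\notin\mathcal B$. The compact convex set $\{\epsilon\operatorname{diag}W:W\succeq0,\ AW=0,\ \operatorname{tr}W=1\}$ then misses $\operatorname{im}\Phi$. By separation, some $\mu\in\mathcal L$ satisfies
$$\sum_k\epsilon_k\mu_k|x_k|^2>0\qquad\text{for all }x\in N\setminus\{0\}.$$
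Let $\sigma=\operatorname{sign}\mu$, and let $\Pi_\mu$ be the orthogonal projector onto the $d$-dimensional space $|\mu|^{1/2}N$. Then $\Pi_\mu\operatorname{Diag}(\epsilon\sigma)\Pi_\mu\succeq0$.

We sort the $\mu\in\mathcal L$ for which this space has dimension $d$ into classes. Within a class, the signs and zeros of $\mu$ agree. So do the positions of the real and imaginary parts of all entries of $\Pi_\mu$ relative to the grid $\mathbb Z/K$. Two projectors from one class are then within $\sqrt2$ in Frobenius norm.

To count the classes, fix the signs and zeros of $\mu$. By Cramer's rule,
$$(\Pi_\mu)_{jk}=\sqrt{|\mu_j\mu_k|}\,R_{jk}(\mu)/\Delta(\mu),$$
where $R_{jk}$ and $\Delta>0$ are polynomials of degree at most $d-1$ and $d$. After squaring, the class is determined by the signs of $O(K^3)$ real polynomials of degree at most $2d$. Now $\nu$ polynomials of degree at most $D$ in $m$ variables have at most $(c\nu D)^m$ sign patterns, zeros included, with $c$ absolute [15]. This also bounds the number of sign patterns of $\mu$. So there are $K^{O(m)}$ classes.

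For a representative $(\Pi,\sigma)$ of a class, let $g(\epsilon)$ be the Frobenius distance from $\Pi\operatorname{Diag}(\epsilon\sigma)\Pi$ to the positive semidefinite cone. If $\epsilon$ has a vector $\mu$ as above in this class, then $g(\epsilon)\le2\sqrt2$. The function $g$ is convex and 1-Lipschitz, and
$$g(\epsilon)^2+g(-\epsilon)^2=\|\Pi\operatorname{Diag}(\epsilon\sigma)\Pi\|_F^2.$$
For uniform signs, this gives
$$\mathbb E\,g^2=\frac12\sum_k\Pi_{kk}^2\ge\frac{d^2}{2K}\ge\frac K{18}.$$
Talagrand's inequality [16] states that such a function satisfies $\mathbb P(|g-\operatorname{med}g|\ge t)\le4e^{-t^2/16}$. Hence $\operatorname{med}g\ge\sqrt{K/18}-8$, and $\mathbb P(g\le2\sqrt2)=O(e^{-c_2K})$. A union bound over the classes proves the claim, since $m\ge1$ lets us absorb constant factors into $K^{c_1m}$. ∎
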